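\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M^s}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Br}{B_{\mathrm{res}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\G}{\mathcal G}

\title{Domain Adaptation on Graphs by Multiscale Node Matching:\\ Optimal Error Bounds and an Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain adaptation on graphs, a labeled source graph is used to predict a label function on a target graph that has few labels. For graphs sampled from two similar manifolds, Vural bounded the squared target error in terms of the Dirichlet energies of the target label function and of its estimate. Even with the best possible constant, a bound of this form is already met by harmonic interpolation, which ignores the source. We prove a bound in which the source labels do reduce the error. Our estimator uses $m$ randomly drawn target labels besides the given ones, and needs no correspondence between the graphs. On every graph it meets the best form of the earlier bound, up to an absolute factor. On a smooth closed source manifold of dimension $d\ge3$, the energy of the target label function can be replaced by the energy of the part that the source does not explain. The price is an error per node of order $A^2m^{-2/d}+\epsilon^2+1/m$, where $A$ is the distortion between the manifolds and $\epsilon$ is the sample spacing. No term can be removed. For Lipschitz labels shared by the two domains, $N$ well-spread samples and $N^{2/d}\le m\le N/2$, the minimax error per node is of exact order $A^2m^{-2/d}+N^{-2/d}$, and it is attained in polynomial time.
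\end{abstract}

\section{Introduction}

Labels are often plentiful for one data set and scarce for another that was acquired under different conditions. Domain adaptation uses the first, the source, to label the second, the target. When the data lie on low-dimensional manifolds, each set is commonly represented by a graph. The manifolds may lie in different spaces, and usually no source node is known to correspond to a given target node. Whatever is transferred must then be recovered from the similar geometry of the two sets.

Vural \cite{Vural} analyzed this problem for algorithms that interpolate the known target labels and give the source and target label functions similar graph Fourier coefficients. The main theorem of \cite{Vural} bounds the error of the target estimate $\hat f^t$ by
\begin{equation}\label{eq:old}
\|\hat f^t-f^t\|^2\le\frac{\kappa}{w^{\min}}\Big(\sqrt B+\sqrt{\hat B}\Big)^2 .
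\end{equation}
Here $B$ bounds the Dirichlet energy of the target label function $f^t$. The factor $\kappa/w^{\min}$ depends on the neighbor counts and edge weights of the target graph. The number $\hat B$ is the energy of the source label function plus terms for spectral and geometric mismatch. One of these terms grows linearly with the distortion $A$ between the manifolds and is of order $N^{-1/d}$ for $N$ samples in dimension $d$.

The right side of \eqref{eq:old} cannot show a gain from the source. It is at least $B/\lambda_I$, where $\lambda_I$ is the first Dirichlet eigenvalue of the target graph with boundary at the labeled set $I$. Harmonic interpolation achieves error $B/\lambda_I$ without the source. This obstacle remains however much the graph constant or the mismatch terms are improved.

We make two contributions. The first is an error bound that passes this obstacle (Theorem~\ref{thm:upper}). With $m$ further target labels at random nodes, the expected squared error is at most a constant times
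\[
\min\Big\{\frac{B}{\lambda_I},\ \ \frac{\Br}{\lambda_I}+N\Lambda^2\Big(A^2m^{-2/d}+\epsilon^2+\frac1m\Big)\Big\}.
\]
Here $\Lambda$ is the Lipschitz constant of the source label function, and $\epsilon$ is the sample spacing. The number $\Br$ is the energy of the difference between the two label functions at equal parameter values, so it vanishes when the domains share their labels. The geometric terms are no longer multiplied by a graph constant. Theorem~\ref{thm:lower} shows that the dependence on $A$ and on the number of samples is optimal on every smooth closed manifold of dimension at least three. The second contribution is the algorithm that attains the bound. It searches over node matchings built from coarse to fine scales, and does not need to know $A$, $\epsilon$, $\Lambda$, $B$ or $\Br$.

The second entry of the minimum needs more than is assumed in \cite{Vural}: a smooth closed source manifold of dimension $d\ge3$, covered by the samples. It is informative for continuously varying labels, and not for class labels that jump between adjacent samples. The estimator also differs from those in \cite{Vural}, which is unavoidable (Section~\ref{sec:overview}).

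Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} gives the setting and the bounds, Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

The closest work is \cite{Vural}, whose manifold model we adopt. Related methods align the two graph Fourier bases \cite{PV}, or transfer wavelet coefficients across node pairs that are known to match \cite{Pilavci}. The guarantee in \cite{PV} compares the energies of the two estimates and does not bound the target error.

The graph constant in \eqref{eq:old} is a Poincar\'e constant. F\"uhr and Pesenson \cite{FP} bound it through the degrees between consecutive layers of nodes, and Lenz, Stollmann and Stolz \cite{LSS} through the inradius and the volumes of balls. Its best value on a given graph is $1/\lambda_I$. The worst-case optimality of harmonic interpolation \cite{ZGL} belongs to the theory of optimal recovery; see \cite{FLV}. Convergence rates for learning on a single sampled graph are proved in \cite{CST,GBT}. None of these results uses source labels. Theorem~\ref{thm:lower}(b) shows that no method of this kind can match our bound.

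In nonparametric transfer learning it is a familiar idea to estimate only the difference between the target and source functions \cite{Du,CaiPu}, or a transformation of the source values \cite{HBL}. In these works the two functions share their input space, so the source function can be evaluated at a target point. In our setting the map that permits this evaluation is unknown, and the main issue is the cost of learning it. Unknown input transformations are treated through covering numbers in \cite{VuralMLSP} and through optimal transport in \cite{CGTW}. Point clouds are matched through their pairwise geometry in \cite{MS}, and for domain adaptation in \cite{DasLee}. We know of no earlier determination of the minimax error in terms of the distortion between the manifolds.

Several of our tools are standard. The coarse-to-fine count of matchings follows the entropy estimates for Lipschitz functions in \cite{KT}. Matching by dynamic programming on a tree appears in \cite{FH}. Model selection with complexity penalties is developed in \cite{BBM}, and bounding empirical norms from below through level sets is the idea of the small-ball method \cite{Mendelson}. The lower bounds use Assouad's method \cite{Assouad}, the partitions of \cite{GL}, and Lax's application of the marriage theorem to volume-preserving maps \cite{Lax}.

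\section{Theoretical Analysis of Graph Domain Adaptation}\label{sec:theory}

\subsection{Overview of Interpolation on Graphs}\label{sec:overview}

Consider a finite graph with symmetric nonnegative weights $W_{ij}$ and Laplacian $L$. The energy of a signal $u$ is $u^TLu=\frac12\sum_{i,j}W_{ij}(u_i-u_j)^2$, and $\|u\|^2=\sum_iu_i^2$. Let $I$ be a set of labeled nodes that meets every connected component, and put
\begin{equation}\label{eq:lambda}
\lambda_I=\min\big\{e^TLe/\|e\|^2:\ e\ne0,\ e=0\text{ on }I\big\}>0,
\end{equation}
with $\lambda_I=\infty$ if all nodes are labeled. Lemma~4 of \cite{Vural}, applied with the estimate $0$, gives $1/\lambda_I\le\kappa/w^{\min}$.

The harmonic interpolant $Hu$ is the signal of least energy that equals $u$ on $I$. It is a linear function of the values of $u$ on $I$. Write $Pu=u-Hu$. Since $Pu$ vanishes on $I$ and $LHu$ vanishes off $I$, the energy of $u$ is the sum of the energies of $Pu$ and $Hu$. Together with the maximum principle $\min u\le Hu\le\max u$, this gives
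\begin{equation}\label{eq:P}
\|Pu\|^2\le\frac{u^TLu}{\lambda_I},\qquad \|Pu\|_\infty\le\max u-\min u\le2\|u\|_\infty .
\end{equation}

Let $e$ be a minimizer in \eqref{eq:lambda}, scaled to have energy $B$. The signals $e$ and $-e$ agree on $I$. So no method that knows only these labels and the energy bound can guarantee a squared error below $B/\lambda_I$.

Requiring similar Fourier coefficients does not help, even for identical domains. Take equal source and target graphs, the label function $e$ on both, and Fourier bases that differ by a global sign. Copying all coefficients gives the estimate $-e$. It agrees with the labels on $I$ and has squared error $4B/\lambda_I$. An essentially better bound therefore cannot hold for the whole class of estimators covered by \eqref{eq:old}.

\subsection{Notation and Setting}

The source and target manifolds $\M$ and $\mathcal M^t$ lie in Hilbert spaces and are parametrized by maps $g^s,g^t$ on a common set $\Gamma$. The nodes form finite sets $V^s\subset\M$ and $V^t\subset\mathcal M^t$, with $N=|V^t|$. The two sizes may differ. We rescale both spaces by a common factor so that $V^s$ has diameter at most $1$.

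For a target node $x=g^t(\gamma)$, let $Tx=g^s(\gamma)\in\M$. The map $T$ is unknown. The distortion $A$ of \cite{Vural} satisfies
\begin{equation}\label{eq:A}
\big|\,\|x-x'\|-\|Tx-Tx'\|\,\big|\le A\|Tx-Tx'\|.
\end{equation}

The label functions are $f^s:V^s\to\R$ and $f^t:V^t\to\R$. As in \cite{Vural}, $f^s$ is known. Let $\Lambda_s$ be its Lipschitz constant on $V^s$. The target graph is an arbitrary weighted graph on $V^t$ with Laplacian $L^t$, and $(f^t)^TL^tf^t\le B$. The symbols $\lambda_I$, $H$ and $P$ refer to this graph.

The values of $f^t$ are known on a fixed set $I$ that meets every component. They are also known at $m\ge2$ nodes $x_{(1)},\dots,x_{(m)}$ drawn independently and uniformly from $V^t$. Expectations refer to this draw alone. If all available labels are random and the graph is connected, one can use half of them as $I$ and condition on that half.

Let $F:\M\to\R$ be any Lipschitz extension of $f^s$, with Lipschitz constant $\Lambda\ge\Lambda_s$. Such extensions always exist. We define the residual and its energy by
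\[
\xi=f^t-F\circ T,\qquad \Br=\xi^TL^t\xi .
\]
This puts no restriction on $f^t$. If in both domains the label at parameter $\gamma$ is $F(g^s(\gamma))$, then $\Br=0$.

Suppose now that $\M$ is a compact connected smooth submanifold without boundary, of dimension $d$ and diameter at most $1$. Distances are always ambient distances. We use two facts.
\begin{itemize}
\item[(M1)] A ball of radius $r\le1$ in $\M$ has volume comparable to $r^d$. Hence an $s$-separated subset of a ball of radius $r\ge s$ has at most $C(r/s)^d$ points.
\item[(M2)] There is $r_{\mathcal M}\in(0,1]$ such that, whenever $r\le r_{\mathcal M}$ and $y,y'\in\M$ satisfy $0<\|y-y'\|\le4r$, the point $y+4r(y-y')/\|y-y'\|$ is within distance $r$ of $\M$.
\end{itemize}
The first is standard, and the second is checked in Appendix~\ref{app:tri}.

The algorithm takes $d$ and a scale $r_0\in(0,1]$ as inputs. We call the setting \emph{regular} if $\M$ is as above with $d\ge3$, if $r_0\le r_{\mathcal M}/3$ and $A\le1/2$, and if both $V^s$ and $T(V^t)$ are $\epsilon$-dense in $\M$. The last condition means that every point of $\M$ is within distance $\epsilon$ of each set. For $N$ well-spread samples in each domain, $\epsilon$ is of order $N^{-1/d}$. No smoothness is required of $T$ or $\mathcal M^t$. In a regular setting, \eqref{eq:A} gives
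\begin{equation}\label{eq:bilip}
\tfrac23\|x-x'\|\le\|Tx-Tx'\|\le2\|x-x'\|.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\M$ and $r_0$ and may change from line to line.

\subsection{Performance Bounds for Graph Domain Adaptation}

The following theorem is our main result.

\begin{theorem}\label{thm:upper}
The output $\hat f^t$ of Algorithm~1 in Section~\ref{sec:alg} has the following properties.
\begin{enumerate}
\item[(i)] For all node sets, target graphs and label functions,
\[
\E\|\hat f^t-f^t\|^2\le300\,\frac{B}{\lambda_I}.
\]
\item[(ii)] In a regular setting, for every Lipschitz extension $F$ of $f^s$,
\begin{equation}\label{eq:new}
\E\|\hat f^t-f^t\|^2\le600\,\frac{\Br}{\lambda_I}+CN\Lambda^2\Big(A^2m^{-2/d}+\epsilon^2+\frac1m\Big).
\end{equation}
\item[(iii)] If $B$ is supplied to the algorithm, then in addition $\hat f^t=f^t$ on the set $I'$ of all labeled target nodes, and $\|\hat f^t-f^t\|^2\le4B/\lambda_{I'}$ for every draw.
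\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It first shows that one of the matchings searched by the algorithm is close to $T$. It then counts these matchings at each accuracy, and finally shows that $m$ labels suffice to select a good estimate among them. The map $T$ itself need not be identifiable.

Parts (i) and (iii) say that an unrelated source costs at most an absolute factor. Whenever $\hat B\ge B$, the bound in (iii) is at most the right side of \eqref{eq:old} for the same labeled nodes. Part (ii) is the gain from the source. The graph constant multiplies only the residual energy. Thus a label function with large energy is no obstacle if its variation is also present in the source.

We next show that \eqref{eq:new} is sharp. Take $\Gamma=\mathcal M^t=\M$, $g^s=\id$ and $g^t=T^{-1}$. An \emph{exact instance with distortion $A$} consists of a homeomorphism $T$ of $\M$ that satisfies \eqref{eq:A} everywhere and a $1$-Lipschitz function $F$, with labels $f^s=F|_{V^s}$ and $f^t=F\circ T|_{V^t}$. Estimators may be randomized, and may know $\M$ and $A$.

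\begin{theorem}\label{thm:lower}
Let $\M$ be as in a regular setting. For every sufficiently large $N$ there are $N$-point sets $V^s,V^t\subset\M$ such that the following statements hold for all $2\le m\le N/2$ and $0\le A\le1/2$.
\begin{enumerate}
\item[(a)] For every target graph, every $I$ with $|I|\le m$ and every estimator, some exact instance with distortion $A$ has
\[
\E\|\hat f^t-f^t\|^2\ge cN\big(A^2m^{-2/d}+N^{-2/d}\big).
\]
\item[(b)] If the estimator in (a) does not use the source labels, then some exact instance with $T=\id$ has $\E\|\hat f^t-f^t\|^2\ge cNm^{-2/d}$.
\item[(c)] There are a target graph and a set $I$ such that, for every $\beta>0$, every estimator has expected squared error at least $\beta/(4\lambda_I)$ on some instance with $A=0$, $F=0$ and $\Br=\beta$. If $\M$ has a distance-preserving bijection other than the identity, the graph and $I$ can be chosen so that every estimator also has expected squared error at least $cN/m$ on some instance with $A=0$, $\Lambda=1$ and $\Br=0$.
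\end{enumerate}
In all these instances, $V^s$ and $T(V^t)$ are $\epsilon$-dense with $\epsilon=CN^{-1/d}$, and can be paired bijectively at distances at most $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The pairing in the last sentence is the sampling condition used in \cite{Vural}, so the lower bounds do not come from sampling the two domains differently.

The two theorems have the following consequences for exact instances with $|I|\le m$ and $\epsilon=CN^{-1/d}$. If $m\ge N^{2/d}$ or $A\ge m^{1/d-1/2}$, the term $1/m$ in \eqref{eq:new} is dominated by the others. The minimax squared error per node is then, up to constant factors,
\[
A^2m^{-2/d}+N^{-2/d}.
\]
So the correct dependence on the distortion is quadratic, and the correct rate in the number of samples is $N^{-2/d}$. For fixed $m$ and $A>0$, denser sampling alone cannot drive the worst-case error to zero.

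Part (b) separates our bound from the earlier ones. Apply it to harmonic interpolation of all known target labels. It shows that, whatever the graph, the right side of \eqref{eq:old} has expectation at least $cNm^{-2/d}$ on some instance with $A=0$, even with the optimal graph constant. On the same instance, \eqref{eq:new} is $O(N(N^{-2/d}+1/m))$. In terms of labels, an error per node of $\delta\ge C\epsilon^2$ needs of order $\delta^{-d/2}$ target labels without the source. With the source, $O(A^d\delta^{-d/2}+\delta^{-1})$ labels suffice.

\section{Learning Node Matchings for Domain Adaptation}\label{sec:method}

We first define a family of matchings, and then explain how the algorithm chooses among them.

\subsection{Problem Formulation}

A matching is a map $\pi:V^t\to V^s$. It yields a target estimate by copying the source labels and correcting them harmonically:
\[
f^s\circ\pi+H(f^t-f^s\circ\pi)=Hf^t+P(f^s\circ\pi).
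\]
We need a small family that contains an approximation of $T$. On a patch of radius $r$, the map $T$ changes distances by $O(Ar)$. To this accuracy it is determined by the images of a bounded number of anchor nodes. We therefore refine the patches and the accuracy together.

\paragraph{Nets.} An $r$-net of a finite set is a maximal subset with pairwise distances greater than $r$. It is $r$-dense in that set. All ties below are broken by fixed orderings.

Let $J=\lceil d^{-1}\log_2m\rceil$ and $r_j=r_02^{-j}$. Fix an $r_j$-net $Z_j$ of $V^t$ for $0\le j\le J$, and a $2^{-k}$-net $Y_k$ of $V^s$ for $k\ge0$. For $j\ge1$, let $p_j:Z_j\to Z_{j-1}$ be the nearest-point map. For $x\in V^t$, let $z_J(x)$ be the nearest point of $Z_J$, and set $z_{j-1}(x)=p_j(z_j(x))$. Then $\|x-z_j(x)\|\le2r_j$.

\paragraph{Forests.} A \emph{type} is a pair of integers $(n,K)$ with $0\le n\le\lceil\log_2m\rceil$ and $0\le K\le n+J$. Here $2^{-n}$ is a trial value of the distortion and $2^{-K}$ is the final accuracy. Put $j(k)=\max(k-n,0)$.

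The forest of this type has vertices $v=(k,z)$, where $0\le k\le K$ is the level and $z\in Z_{j(k)}$. The parent of $(k,z)$ is $(k-1,z)$ if $1\le k\le n$, and $(k-1,p_{j(k)}(z))$ if $k>n$. With $j=j(k)$, the anchors and the patch of $v$ are
\[
S_v=\{a\in Z_j:\|a-z\|\le57r_j\},\qquad X_v=S_v\cup\{x\in V^t:\|x-z\|\le30r_j\}.
\]
Each patch lies in the patch of its parent. The two are equal for $k\le n$, and for $k>n$ we have $57r_j+r_{j-1}\le30r_{j-1}$.

\paragraph{Matchings.} A \emph{state} of $v=(k,z)$ is a map $\sigma_v:S_v\to Y_k$. We extend it to $x\in X_v\setminus S_v$ by
\begin{equation}\label{eq:ext}
\sigma_v(x)=\operatorname*{argmin}_{y\in Y_k}\ \max_{a\in S_v}\big|\,\|y-\sigma_v(a)\|-\|x-a\|\,\big|.
\end{equation}
Set $b=2200$. An assignment of states to all vertices is \emph{admissible} if every vertex $v$ of level $k\ge1$ and its parent $v'$ satisfy
\begin{equation}\label{eq:adm}
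\|\sigma_v(x)-\sigma_{v'}(x)\|\le b2^{-k}\qquad\text{for all }x\in X_v .
\end{equation}
The assignment defines the matching $\pi(x)=\sigma_v(x)$, where $v=(K,z_{j(K)}(x))$.

Let $M_{n,K}$ be the number of admissible assignments of type $(n,K)$. Let $\G_{n,K}$ consist of the zero signal and the signals $P(f^s\circ\pi)$ given by these assignments. Define
\[
s_k=2b\Lambda_s2^{-k},\qquad \ell_{n,k}=\log(1+M_{n,k})+2(k+1),\qquad
\pen(n,K)=s_K^2+\frac1m\sum_{k=0}^Ks_k^2\ell_{n,k}.
\]

The \emph{candidates} are the pair $(0,0)$ and all pairs $(g,\pen(n,K))$ with $g\in\G_{n,K}$. They do not depend on the randomly drawn nodes. We solve
\begin{equation}\label{eq:opt}
\underset{\text{candidates }(g,p)}{\text{minimize}}\quad \frac1m\sum_{i=1}^m\big(g(x_{(i)})-Pf^t(x_{(i)})\big)^2+p .
\end{equation}
The values $Pf^t(x_{(i)})$ can be computed from the known labels. The pair $(0,0)$ is the option of ignoring the source.

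\subsection{Proposed Method: Multiscale Node Matching}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1. Multiscale node matching}

\textbf{Input:} the distances within $V^s$ and within $V^t$, the target graph, the known labels, $d$ and $r_0$.
\begin{enumerate}
\item Compute $H$, the nets and the penalties.
\item Find a minimizer $(\hat g,\hat p)$ of \eqref{eq:opt}.
\item Set $\hat f^t=Hf^t+\hat g$.
\item If $B$ is supplied, replace $\hat f^t$ by its Euclidean projection onto the convex set $\{u:\ u=f^t\text{ on }I',\ u^TL^tu\le B\}$.
\end{enumerate}
\textbf{Output:} $\hat f^t$.
\end{minipage}}
\end{center}

In a regular setting, Steps 1--3 take $m^{C|I|}\,\mathrm{poly}(|V^s|,N)$ arithmetic operations. Indeed, by (M1) and Lemma~\ref{lem:count} below, every vertex has at most $m^C$ states. The constraints \eqref{eq:adm} involve only a vertex and its parent, so dynamic programming from the leaves to the roots computes $M_{n,K}$.

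To solve \eqref{eq:opt} for one type, enumerate the at most $m^{C|I|}$ restrictions of $\pi$ to $I$. Each restriction fixes $H(f^s\circ\pi)$ and limits the states of some vertices of level $K$. The loss then becomes a sum of terms, each depending on the state of one vertex of level $K$. The same dynamic program minimizes this sum.

When $\xi=0$, the bound \eqref{eq:new} does not depend on the graph. We may then use any connected graph with $|I|=1$, so the optimal rate is attained in polynomial time for a fixed manifold. The constants and the exponent are large, and we make no claim of practical efficiency.

\section{Conclusion}\label{sec:concl}

We have strengthened the target error bound of \cite{Vural} so that it measures the benefit of the source labels. The energy of the target label function is replaced by that of the residual. The cost of not knowing the correspondence between the domains is of order $A^2m^{-2/d}+\epsilon^2+1/m$ per node, and an unrelated source costs at most an absolute factor. The terms in $A$ and $\epsilon$ are necessary for every graph on the node sets of Theorem~\ref{thm:lower} when $|I|\le m$. The residual term and the term $1/m$ are shown to be necessary only on special graphs. Sharper forms of these two terms, the dimensions $d\le2$, and discontinuous class labels remain to be studied.

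\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We study the accuracy of the matchings in Appendix~\ref{app:acc} and their number in Appendix~\ref{app:num}. Appendix~\ref{app:sel} analyzes the selection step and completes the proof. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Analysis of the accuracy of the matchings}\label{app:acc}

The first lemma says that a point of the source manifold is stably determined by its distances to nearby anchors.

\begin{lemma}\label{lem:tri}
Let $Z\subset\M$ be a finite $r$-dense set, with $r\le r_{\mathcal M}$. For all $y,y'\in\M$ there is $z\in Z$ with
\[
\|z-y\|\le6r,\qquad \|z-y'\|-\|z-y\|\ge\tfrac12\|y-y'\|.
\]
\end{lemma}

It implies that rounding the true images of the anchors gives an admissible assignment.

\begin{lemma}\label{lem:acc}
In a regular setting, let $(n,K)$ be a type with $2^{-n}\ge A$ and $r_02^{-K}\ge\epsilon$. Then some admissible assignment of this type has a matching $\pi$ with $\|\pi(x)-Tx\|\le708\cdot2^{-K}$ for all $x\in V^t$.
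\end{lemma}

\subsection{Analysis of the number of matchings}\label{app:num}

Given the state of its parent, a vertex has only a bounded number of possible states. This leads to the following estimate.

\begin{lemma}\label{lem:count}
In a regular setting, $|S_v|\le C$ for every vertex $v$, and every type satisfies
\[
\pen(n,K)\le C\Lambda_s^2\big(4^{-K}+4^{-n}m^{-2/d}+1/m\big).
\]
\end{lemma}

\subsection{Bounding the estimation error}\label{app:sel}

The next lemma needs no regularity. Its bound has no additive term other than the penalty, which is what gives part (i).

\begin{lemma}\label{lem:sel}
For every fixed candidate $(g^*,p^*)$, the minimizer of \eqref{eq:opt} satisfies
\[
\E\|\hat g-Pf^t\|^2\le300\big(\|g^*-Pf^t\|^2+Np^*\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The convex set in Step 4 contains $f^t$, so the projection does not increase the error. After the projection, $\hat f^t-f^t$ vanishes on $I'$ and has energy at most $4B$. This proves (iii). It remains to prove (i) and (ii) for the estimate of Step 3, whose error is $\hat g-Pf^t$.

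Part (i) follows from Lemma~\ref{lem:sel} with the candidate $(0,0)$, together with \eqref{eq:P}.

For (ii), suppose first that $\epsilon>r_0$. The oscillation of $F$ is at most $\Lambda$, so \eqref{eq:P} gives
\[
\|Pf^t\|^2\le2\|P\xi\|^2+2\|P(F\circ T)\|^2\le2\Br/\lambda_I+2N\Lambda^2\epsilon^2/r_0^2 .
\]
The candidate $(0,0)$ again suffices.

Now suppose that $\epsilon\le r_0$. Let $n$ be the largest integer with $n\le\lceil\log_2m\rceil$ and $2^{-n}\ge A$. Let $K$ be the largest integer with $K\le n+J$ and $r_02^{-K}\ge\epsilon$. Both are nonnegative, and
\begin{equation}\label{eq:nK}
2^{-n}\le2A+1/m,\qquad 2^{-K}\le2^{-n}m^{-1/d}+2\epsilon/r_0 .
\end{equation}
Take $\pi$ from Lemma~\ref{lem:acc} and put $g^*=P(f^s\circ\pi)$. Since $F$ extends $f^s$, we have $Pf^t-g^*=P\xi+P(F\circ T-F\circ\pi)$. Hence, by \eqref{eq:P},
\[
\|g^*-Pf^t\|^2\le2\Br/\lambda_I+2N\big(1416\,\Lambda2^{-K}\big)^2 .
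\]
Apply Lemma~\ref{lem:sel} with $p^*=\pen(n,K)$. Then Lemma~\ref{lem:count}, \eqref{eq:nK} and $\Lambda_s\le\Lambda$ give \eqref{eq:new}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All the lower bounds follow from the next form of Assouad's argument.

\begin{lemma}\label{lem:sign}
Consider instances indexed by signs $\omega_l\in\{-1,1\}$, with $f^t=f_0+\sum_l\omega_l\varphi_l$. Suppose that the supports of the signals $\varphi_l$ are disjoint, avoid $I$, and have at most $N/m$ nodes each. Suppose also that the inputs of the estimator, other than the target labels, do not depend on $\omega$. Then
\[
\max_\omega\E\|\hat f^t-f^t\|^2\ge\frac14\sum_l\|\varphi_l\|^2 .
\]
\end{lemma}

\subsection{Construction of the node sets}

Normalize the volume of $\M$ to $1$. Theorem~2 of \cite{GL} applies to every connected complete metric space of finite measure in which balls of radius $r$, up to the diameter, have measure comparable to $r^d$. It states that, for all large $N$, the space can be partitioned into $N$ cells of equal measure, each contained in a ball of radius $CN^{-1/d}$ and containing a ball of radius $cN^{-1/d}$.

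By (M1), $\M$ has such a partition $\Omega_1,\dots,\Omega_N$. Let $\delta=CN^{-1/d}$ bound the diameters of the cells, and let $4\tau=cN^{-1/d}$ be the inner radius. Take the target node $x_i^t$ to be the center of the inner ball of $\Omega_i$. Take the source node $x_i^s\in\Omega_i$ at distance $2\tau$ from it; such a point exists for large $N$ because $\M$ is connected. Each target node is then at distance at least $2\tau$ from all other nodes of both sets.

Every map $T$ below is a volume-preserving homeomorphism with Lipschitz constant at most $2$. So $V^s$ is $\delta$-dense and $T(V^t)$ is $2\delta$-dense. Any $k$ of the sets $T(\Omega_i)$ have total volume $k/N$, and hence meet at least $k$ cells. By Hall's marriage theorem there is a permutation $i\mapsto i'$ with $T(\Omega_i)\cap\Omega_{i'}\ne\emptyset$. Then $\|Tx_i^t-x^s_{i'}\|\le3\delta$. This proves the last sentence of the theorem.

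\subsection{Analysis of the effect of finite sampling}\label{app:samp}

Let $T=\id$ and
\[
F(y)=\sum_{x_i^t\notin I}\omega_i\max(\tau-\|y-x_i^t\|,0).
\]
The centers are at least $2\tau$ apart, so $F$ is $1$-Lipschitz. It vanishes on $V^s$. At least $N/2$ target nodes lie outside $I$, and $f^t(x_i^t)=\omega_i\tau$ at each of them. Lemma~\ref{lem:sign} gives the lower bound $N\tau^2/8\ge cN\cdot N^{-2/d}$.

For any fixed $C_1$, this proves (a) and (b) when $N\le C_1m$. In the next subsection we assume that $N>C_1m$, with $C_1$ large.

\subsection{Analysis of the effect of distortion}

Choose a smooth chart $\psi$ from a neighborhood of $[0,1]^d$ into $\M$ in which the volume has constant density. To obtain one from any chart, replace the first coordinate by the integral of the density along that coordinate, and rescale.

Divide $[0,1]^d$ into $q^d$ equal cubes, where $q=\lceil(2m)^{1/d}\rceil$, and put $\rho=1/(4q)$. On the image of the $l$-th cube, with center $\zeta_l$, give $\psi(\zeta)$ the coordinates $u=(\zeta-\zeta_l)/\rho\in[-2,2]^d$. Let $D_l$ be the set $\{|u-u^0|\le1/8\}$, where $u^0=(3/8,0,\dots,0)$. On $D_l$ we have $|u|\le1/2$ and $u_1\ge1/4$.

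Ambient and geodesic distances on $\M$ are comparable. So, for large $C_1$, a cell that meets $\{|u|\le1\}$ lies in the image of the cube, and a cell that meets $\{|u-u^0|\le1/16\}$ lies in $D_l$. Comparing volumes, $\{|u|\le1\}$ contains at most $N/q^d\le N/m$ target nodes, and $D_l$ contains at least $cN/m$. For at least $m$ indices $l$, the set $\{|u|\le1\}$ avoids $I$. We let $\omega_l$ vary for these indices and fix $\omega_l=1$ for the others.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $c_1\in(0,1)$ be a small constant. In the $l$-th cube, let $T_\omega$ rotate $(u_1,u_2)$ by the angle $\omega_lc_1A\chi(|u|)$, and put
\[
F=c_1\rho\,\chi(|u|)\,u_2 .
\]
Outside the cubes, let $T_\omega=\id$ and $F=0$. The map $T_\omega$ is smooth and rotates each sphere $\{|u|=\text{const}\}$. It is therefore a volume-preserving diffeomorphism.

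In the chart, $T_\omega$ has the form $\zeta\mapsto\zeta+w(\zeta)$ with $|w|+\|Dw\|\le Cc_1A$. So the derivative of $\psi(\zeta+w(\zeta))-\psi(\zeta)$ has norm at most $Cc_1A$. The gradient of $F$ has norm at most $Cc_1$. By the comparability of distances, we can choose $c_1$ so that $F$ is $1$-Lipschitz and $y\mapsto T_\omega y-y$ is $(A/2)$-Lipschitz on $\M$. Then
\[
\big|\,\|y-y'\|-\|T_\omega y-T_\omega y'\|\,\big|\le\tfrac A2\|y-y'\|\le A\|T_\omega y-T_\omega y'\|,
\]
which is \eqref{eq:A}.

The node sets and the source labels do not depend on $\omega$. The rotation formula gives $F\circ T_\omega=f_0+\sum_l\omega_l\varphi_l$, where $f_0$ does not depend on $\omega$ and, in the $l$-th cube,
\[
\varphi_l=c_1\rho\,\chi(|u|)\,u_1\sin\big(c_1A\chi(|u|)\big).
\]
Since $\varphi_l\ge c\rho A$ on $D_l$, Lemma~\ref{lem:sign} gives the lower bound $c\,m\,(N/m)\rho^2A^2\ge cNA^2m^{-2/d}$. The larger of this bound and that of Appendix~\ref{app:samp} is at least half their sum, which proves (a).

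For (b), take $T=\id$, and let $F=\omega_lc_1\rho\chi(|u|)$ in the $l$-th cube and $F=0$ elsewhere. This function is $1$-Lipschitz for small $c_1$. The source labels now depend on $\omega$, but the estimator does not use them. Lemma~\ref{lem:sign} gives the lower bound $cN\rho^2\ge cNm^{-2/d}$.

\subsection{Analysis of the remaining terms}

Choose a nonempty set $U\subset V^t$ with $|U|\le N/m$ and a target node $x_0\notin U$. Join $x_0$ to each node of $U$ with weight $1$, add no other edges, and let $I=V^t\setminus U$. Then $\lambda_I=1$. With $T=\id$, $F=0$ and $f^t=\pm\sqrt{\beta/|U|}\,1_U$, we have $\Br=\beta$. Lemma~\ref{lem:sign} gives the first claim of (c).

Now let $R$ be a distance-preserving bijection of $\M$ with $\delta_0=\|Ry_0-y_0\|>0$ for some $y_0$. Put $F(y)=\|y-y_0\|$. The $2$-Lipschitz function $F\circ R-F$ equals $\delta_0$ at $y_0$ and $-\delta_0$ at $R^{-1}y_0$.

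For large $N$, at least $cN$ target nodes lie within $\delta_0/4$ of each of these two points. Choose $U$ among those near $y_0$, with $cN/m\le|U|\le N/m$, and choose $x_0$ among those near $R^{-1}y_0$. For $T\in\{\id,R\}$, set
\[
f^t=\big(F\circ T-F(Tx_0)\big)1_U .
\]
In both cases $A=0$ and $\xi$ is constant on $U\cup\{x_0\}$, so $\Br=0$. The two label functions agree outside $U$ and differ by at least $\delta_0$ on $U$. Lemma~\ref{lem:sign} gives the lower bound $|U|\delta_0^2/16\ge cN/m$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Proofs of the Lemmas in Appendices \ref{app:upper} and \ref{app:lower}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:tri}}\label{app:tri}

We first check (M2). By compactness, each $y\in\M$ equals $\psi(0)$ for a chart $\psi$ on a ball of fixed radius, with uniformly bounded second derivatives. Moreover, every $y'$ within a fixed distance of $y$ is $\psi(\zeta)$ with $|\zeta|\le C\|y-y'\|$. Put $\alpha=4r/\|y-y'\|\ge1$, so that $|\alpha\zeta|\le Cr$. Taylor's formula at $0$, applied to $\psi(\zeta)$ and to $\psi(-\alpha\zeta)$, gives
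\[
\|\psi(-\alpha\zeta)-y-\alpha(y-y')\|\le C(\alpha^2+\alpha)|\zeta|^2\le Cr^2 .
\]
This is at most $r$ for small $r$, which proves (M2).

\begin{proof}
If $y=y'$ or $\|y-y'\|\ge4r$, take $z\in Z$ within distance $r$ of $y$. The first case is trivial. In the second,
\[
\|z-y'\|-\|z-y\|\ge\|y-y'\|-2r\ge\tfrac12\|y-y'\|.
\]

Otherwise put $e=(y-y')/\|y-y'\|$. By (M2), some $z\in Z$ is within distance $2r$ of $y+4re$. Then $2r\le\|z-y\|\le6r$, and the unit vector $e'=(z-y)/\|z-y\|$ makes an angle of at most $\pi/6$ with $e$. Hence
\[
\|z-y'\|\ge\langle z-y',e'\rangle=\|z-y\|+\|y-y'\|\langle e,e'\rangle\ge\|z-y\|+\tfrac12\|y-y'\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:acc}}

\begin{proof}
Fix a vertex $v=(k,z)$, and write $j=j(k)$ and $t=2^{-k}$. The hypotheses give $Ar_j\le t$ and $\epsilon\le\min(r_j,t)$. In particular, $Y_k$ is $2t$-dense in $\M$. For $a\in S_v$, let $\sigma_v(a)$ be a point of $Y_k$ within distance $2t$ of $Ta$. We claim that
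\begin{equation}\label{eq:local}
\|\sigma_v(x)-Tx\|\le708t\qquad\text{for all }x\in X_v .
\end{equation}

This is clear for anchors, so let $x\in X_v\setminus S_v$. Every $a\in S_v$ has $\|x-a\|\le87r_j$. By \eqref{eq:A} and \eqref{eq:bilip},
\[
\big|\,\|x-a\|-\|Tx-Ta\|\,\big|\le174Ar_j\le174t .
\]
Thus the objective in \eqref{eq:ext} differs by at most $176t$ from
\[
\Phi(y)=\max_{a\in S_v}\big|\,\|y-Ta\|-\|Tx-Ta\|\,\big|.
\]
Some $y\in Y_k$ is within distance $2t$ of $Tx$, and so has $\Phi(y)\le2t$. Therefore $\Phi(\sigma_v(x))\le2t+2\cdot176t=354t$.

By \eqref{eq:bilip} and $\epsilon\le r_j$, the set $T(Z_j)$ is $3r_j$-dense in $\M$. Apply Lemma~\ref{lem:tri} with $r=3r_j$, $y=Tx$ and $y'=\sigma_v(x)$. It gives $a\in Z_j$ with $\|Ta-Tx\|\le18r_j$. Then $\|a-x\|\le27r_j$, so $a\in S_v$. The second conclusion of that lemma gives $\|\sigma_v(x)-Tx\|\le2\Phi(\sigma_v(x))\le708t$, which is \eqref{eq:local}.

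Applying \eqref{eq:local} to a vertex and to its parent bounds the left side of \eqref{eq:adm} by $708(t+2t)\le bt$. So the assignment is admissible, and \eqref{eq:local} at level $K$ is the assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

\begin{proof}
By \eqref{eq:bilip}, $T(Z_j)$ is $\frac23r_j$-separated, and $T(S_v)$ lies in a ball of radius $114r_j$. So (M1) gives $|Z_j|\le C2^{jd}$ and $|S_v|\le C$.

Since $V^s$ has diameter at most $1$, the net $Y_0$ is a single point and each root has one state. Consider a vertex of level $k\ge1$ whose parent has a given state. By \eqref{eq:adm}, the image of each anchor lies in a prescribed ball of radius $b2^{-k}$. This ball contains at most $C$ points of $Y_k$. The vertex therefore has at most $C$ possible states, and
\[
\ell_{n,k}\le C\sum_{i=0}^k|Z_{j(i)}|\le C\big(k+1+2^{(k-n)d}\big).
\]
Since $d\ge3$ and $K\le n+J$,
\[
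\sum_{k=0}^K4^{-k}\ell_{n,k}\le C+C4^{-n}\sum_{k=0}^{n+J}2^{(k-n)(d-2)}\le C+C4^{-n}m^{1-2/d}.
\]
Substituting this in the definition of $\pen(n,K)$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sel}}

\begin{proof}
Write $f=Pf^t$. Let $\nu$ be the uniform probability measure on $V^t$, and let $\nu_m$ be the empirical measure of $x_{(1)},\dots,x_{(m)}$. Denote their $L^2$ norms by $\|\cdot\|_\nu$ and $\|\cdot\|_m$.

\emph{Step 1: coarse approximations.} By \eqref{eq:P}, every candidate signal satisfies $\|g\|_\infty\le\Lambda_s\le s_0$. Take an admissible assignment of type $(n,K)$ with matching $\pi$, and let $k\le K$. Its restriction to the levels up to $k$ is admissible of type $(n,k)$. By \eqref{eq:adm}, the matching $\pi^k$ of the restriction satisfies
\[
\|\pi(x)-\pi^k(x)\|\le\sum_{i>k}b2^{-i}=b2^{-k}.
\]
Hence, by \eqref{eq:P}, every $g\in\G_{n,K}$ has approximations
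\begin{equation}\label{eq:chain}
g^k\in\G_{n,k},\qquad\|g-g^k\|_\infty\le s_k\qquad(0\le k\le K).
\end{equation}
For $g=0$ we take $g^k=0$. Note also that for $n\ge k$, the set $\G_{n,k}$ and the number $\ell_{n,k}$ equal $\G_{k,k}$ and $\ell_{k,k}$.

\emph{Step 2: level sets.} Put $E_{g,k}=\{x:|g(x)-f(x)|>2s_k\}$ and
\[
\Theta=\sum_{\substack{\text{types }(n,k)\\ n\le k}}e^{-\ell_{n,k}}\sum_{g\in\G_{n,k}}\exp\Big(\frac m2\nu(E_{g,k})-m\nu_m(E_{g,k})\Big).
\]
For a fixed set $E$, the exponential is a product of the $m$ independent factors $\exp(\nu(E)/2-1_E(x_{(i)}))$. Each factor is at most $e^{1/2}$, and its mean is $e^{\nu(E)/2}(1-(1-e^{-1})\nu(E))\le1$. Since $|\G_{n,k}|\le1+M_{n,k}$, we obtain for every $i$
\begin{equation}\label{eq:Theta}
\E[\Theta\mid x_{(i)}]\le e^{1/2}\sum_{k\ge0}(k+1)e^{-2(k+1)}<1 .
\end{equation}
Each summand of $\Theta$ is at most $\Theta$. Take logarithms, and use $\log\Theta\le\Theta$ and $\ell_{n,k}\ge2$. With the last remark of Step 1, this gives for every type $(n,k)$ and every $g\in\G_{n,k}$
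\begin{equation}\label{eq:level}
\nu(E_{g,k})\le2\nu_m(E_{g,k})+(2+\Theta)\frac{\ell_{n,k}}m .
\end{equation}

\emph{Step 3: summing over levels.} Let $g\in\G_{n,K}$. At a node where $|g-f|>6s_0$, we have $|g^*-f|\ge|g-f|-2s_0\ge\frac23|g-f|$. At any other node, either $|g-f|\le3s_K$, or $3s_k<|g-f|\le6s_k$ for some $0\le k\le K$. Hence
\[
\|g-f\|_\nu^2\le3\|g^*-f\|_\nu^2+9s_K^2+36\sum_{k=0}^Ks_k^2\,\nu(|g-f|>3s_k).
\]
By \eqref{eq:chain},
\[
\{|g-f|>3s_k\}\subset E_{g^k,k}\subset\{|g-f|>s_k\}.
\]
Apply \eqref{eq:level} to $g^k$, and use $\sum_ks_k^21_{\{|a|>s_k\}}\le\frac43a^2$ for real $a$. Simultaneously for all types and all $g\in\G_{n,K}$, we get
\begin{equation}\label{eq:uniform}
\|g-f\|_\nu^2\le3\|g^*-f\|_\nu^2+(96+36\Theta)\big(\|g-f\|_m^2+\pen(n,K)\big).
\end{equation}

\emph{Step 4: the minimizer.} Let $Q=\|g^*-f\|_m^2+p^*$ be the value of the objective \eqref{eq:opt} at $(g^*,p^*)$. We claim that
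\begin{equation}\label{eq:final}
\|\hat g-f\|_\nu^2\le3\|g^*-f\|_\nu^2+2(96+36\Theta)Q .
\end{equation}
If the minimizer belongs to a type, this follows from \eqref{eq:uniform} and minimality. If the minimizer is $(0,0)$ and $(g^*,p^*)$ belongs to a type $(n,K)$, apply \eqref{eq:uniform} to $0\in\G_{n,K}$, noting that $\|f\|_m^2\le Q$ and $p^*\le Q$. If both pairs are $(0,0)$, the claim is immediate.

Finally, $Q$ is an average of $m$ nonnegative terms, the $i$-th of which depends only on $x_{(i)}$. So \eqref{eq:Theta} gives $\E[\Theta Q]\le\E Q=\|g^*-f\|_\nu^2+p^*$. Taking expectations in \eqref{eq:final} yields
\[
\E\|\hat g-f\|_\nu^2\le267\big(\|g^*-f\|_\nu^2+p^*\big).
\]
Multiplying by $N$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sign}}

\begin{proof}
Draw $\omega$ uniformly, and fix $l$. With probability at least $(1-1/m)^m\ge1/4$, none of the nodes $x_{(i)}$ lies in the support of $\varphi_l$. On this event, changing the sign $\omega_l$ changes no input of the estimator. By the parallelogram law, the squared error on that support, averaged over the two signs, is then at least $\|\varphi_l\|^2$. Summing over the disjoint supports shows that the expected squared error, averaged over $\omega$, is at least $\frac14\sum_l\|\varphi_l\|^2$. The maximum over $\omega$ is at least this average.
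\end{proof}

\end{document}
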